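\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\Proof}{\medskip\noindent\textbf{Proof.}\ }
\newcommand{\HB}{\hfill$\Box$\medskip}
\newcommand{\Part}[1]{\medskip\noindent$(#1)$\ }
\newcommand{\RAT}{\mathbf{RAT}}
\newcommand{\ig}{\mathit{ig}}
\newcommand{\os}{\overline{s}}
\newcommand{\E}{\mathbb{E}}

\title{How Much Ignorance Does Common Knowledge of Rationality
Require in Finite Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rational players who know each other's strategies play a pure Nash
equilibrium, so in a game without one they must be partly ignorant. We
determine how ignorant. Take any game with $n$ players and at most $m$
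strategies each, and monotonic rationality notions that allow some reply to
each joint strategy of the opponents. We construct a model in which
rationality is common knowledge and, in every state, the players know on
average the strategies of all but $O(\sqrt{n\ln m})$ opponents. For best
response and strict dominance the worst case is of order
$\min\{n,\sqrt{n\ln m}\}$. For best response it equals
$(1+o(1))\sqrt{(n\ln m)/2}$ when $\ln n\ll\ln m\ll n$, and this then bounds
the ignorance of each single player as well. In contrast, weak dominance can
force some player to know no opponent's strategy when $m=n+1$, and a common
prior can force average ignorance linear in $n$ when $m=2$.
\end{abstract}

\section{Introduction}

\subsection{Contributions}

Apt and Zvesper \cite{AZ10} determined which strategies can be chosen when
it is common knowledge that each player follows a monotonic notion of
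rationality. Their proofs use two specific knowledge models. In the first one
(their Theorem 1$(iii)$) rationality is common knowledge on the outcome of the
iterated elimination, but the players know only that the chosen strategies
survive it. In the second one (their Theorem 2) everybody knows everybody's
strategy. There, for the customary notions, all players are rational only
in a pure Nash equilibrium, which need not exist. We ask how close to the
second model one can get, in every finite game, while keeping common
knowledge of rationality.

Call the number of opponents whose strategy a player does not know his
\emph{ignorance}. In Section \ref{sec:two} we prove the following.

\begin{quote}
Take a game with $n$ players, each having at most $m$ strategies. Suppose
that each player's notion of rationality is monotonic and allows some reply
to each joint strategy of his opponents. Then there is a knowledge model such
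that in every state all players are rational, their average ignorance is
$O(\sqrt{n\ln m})$, and the ignorance of each of them is
$O(\sqrt{n\ln(nm)})$.
\end{quote}

Nothing is assumed about the payoffs. So whenever $\ln m=o(n)$ it can be
common knowledge both that everybody is rational and that everybody knows the
strategies of almost all the others.

We also prove lower bounds, and combine the two in Section \ref{sec:appl}.
For best response and for strict dominance the average ignorance needed in the
worst game is
\[
\Theta\bigl(\min\{n,\sqrt{n\ln m}\}\bigr)
\]
for all $n,m\geq 2$. For best response and for strict dominance by a mixed
strategy we find the leading constant in two ranges. The answer is
$(1+o(1))\sqrt{(n\ln m)/2}$ when $\ln n\ll \ln m\ll n$, and it is within $1/2$
of $n/2$ when $m\geq 2^{n-1}$.

Monotonicity matters here for knowledge but not for belief. If the players may
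be mistaken, and each mistake is counted as ignorance, then the upper bounds
hold without it. But there is a game with $m=n+1$ in which, in any knowledge
model, the players can all avoid weakly dominated strategies only if one of
them knows no opponent's strategy. Finally, in Section \ref{sec:prior} we show
that for expected payoff maximizers with two strategies each a common prior
raises the worst case from order $\sqrt n$ to order $n$.

\subsection{Connections}

That rationality and mutual knowledge of the chosen strategies yield a pure
Nash equilibrium was observed in \cite{AB95}. The other extreme is
rationalizability \cite{Ber84}. The region in between was opened up in
\cite{RW94}, where rationality is common knowledge and each player receives a
given signal about the joint strategy. In \cite{LS19} and \cite{FF26} the
signal consists of the strategies of his neighbours in a given network.

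The closest result is in \cite{FF26}: when pure strategies are observed,
a network admits a solution in every game only if it has no edges. We let the
network depend on the game and on the state. For $\ln m=o(n)$ it can then
contain all but a vanishing fraction of the possible edges. The justified sets
used below are a state-dependent version of the self-sustaining sets of
\cite{FF26}.

Concentration of measure was used to obtain pure approximate equilibria in
\cite{Kal04} and, for games in which each opponent has little influence on a
player's payoff, in \cite{AS13}. We owe this idea to those papers. In fact,
Theorem 2.5 of \cite{AS13}, applied to suitable distance functions, yields in
any game \emph{one} joint strategy in which each player best responds to a
joint strategy at Hamming distance $O(\sqrt{n\ln(nm)})$. But those nearby joint
strategies must also occur in the model, so they need nearby justifications
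of their own, and so on. The main step of our proof shows that this regress
can be closed, and it does so with the optimal leading constant in the range
stated above.

Our lower bounds adapt the two many-player versions of Matching Pennies from
\cite{AS13}. We run several copies of the first one in parallel, and in the
second one we confine the players to a covering code. The game of Section
\ref{sec:prior} is harmonic in the sense of \cite{CMOP11}, and summing its
incentive constraints is a device familiar from \cite{NM90}.

\section{Preliminaries}

\subsection{Strategic Games and Optimality Properties}

Let $n,m\geq 2$. An \term{$(n,m)$-game} is a strategic game
$H=(H_1,\ldots,H_n,p_1,\ldots,p_n)$ in which each strategy set $H_i$ is
non-empty and has at most $m$ elements. We write
$S:=H_1\times\cdots\times H_n$ for the set of joint strategies, so the payoff
functions are $p_i:S\to\mathbb{R}$. The notation $s_{-i}$ and $H_{-i}$ has its
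usual meaning. The \term{Hamming distance} $d(x,y)$ of two tuples is the number
of positions in which they differ. Further, $d(x,A):=\min_{y\in A}d(x,y)$,
with $d(x,\emptyset):=\infty$.

As in \cite{AZ10}, the notion of rationality of player $i$ is given by an
\term{optimality property} $\phi_i(s_i,X)$, where $s_i\in H_i$ and
$X\subseteq H_{-i}$.\footnote{It is written there as $\phi_i(s_i,H_i,X)$. We
omit the middle argument, which for us is always $H_i$.} We call $\phi_i$
\begin{itemize}
\item \term{monotonic} if $\phi_i(s_i,X)$ and $X\subseteq X'$ imply
$\phi_i(s_i,X')$,
\item \term{total} if for each $x\in H_{-i}$ some $s_i$ satisfies
$\phi_i(s_i,\{x\})$.
\end{itemize}
The customary examples are:
\begin{itemize}
\item $sd_i(s_i,X)$: no $t\in H_i$ has $p_i(t,x)>p_i(s_i,x)$ for all $x\in X$,
\item $wd_i(s_i,X)$: no $t\in H_i$ has $p_i(t,x)\geq p_i(s_i,x)$ for all
$x\in X$ with at least one inequality strict,
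\item $msd_i$ and $mwd_i$: the same with $t$ ranging over the mixed strategies,
\item $br_i(s_i,X)$: $s_i$ is a best response in $H_i$ to some belief
concentrated on $X$.
\end{itemize}
In $br_i$ one can allow point beliefs, independent beliefs or correlated
beliefs. Our results hold for each choice.

On a singleton $\{x\}$ each of these properties says that $s_i$ is a best
response to $x$, so all of them are total. The properties $br_i$, $msd_i$ and
$sd_i$ are monotonic. Moreover $br_i$ implies $msd_i$, $msd_i$ implies $sd_i$,
and $mwd_i$ implies $wd_i$.

\subsection{Models for Games}

A \term{belief model} for $H$ consists of a non-empty set $\Omega$ of states,
a function $\os=(\os_1,\ldots,\os_n):\Omega\to S$, and for each player $i$ a
correspondence $P_i$ that assigns to each state a non-empty set of states, such
that $\omega'\in P_i(\omega)$ implies $P_i(\omega')=P_i(\omega)$. It is a
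\term{knowledge model} if in addition always $\omega\in P_i(\omega)$. Put
\[
X_i(\omega):=\prod_{j\neq i}\os_j(P_i(\omega)).
\]
This is the set $(G_{P_i(\omega)})_{-i}$ of \cite{AZ10}. Player $i$ is
\term{$\phi_i$-rational} in $\omega$ if $\phi_i(\os_i(\omega),X_i(\omega))$
holds. For $\phi=(\phi_1,\ldots,\phi_n)$ the event $\RAT(\phi)$ consists of the
states in which each player $i$ is $\phi_i$-rational.

We call a model a \term{$\phi$-model} if $\RAT(\phi)=\Omega$. In each of its
states $\RAT(\phi)$ is true common belief, and in the case of a knowledge model
common knowledge. Conversely, in any model the set of states in which
$\RAT(\phi)$ is true common belief is closed under all $P_i$. So if it is
non-empty, it forms a $\phi$-model.

\subsection{Ignorance}

The \term{ignorance} of player $i$ in the state $\omega$ and the \term{average
ignorance} in $\omega$ are
\[
\ig_i(\omega):=\bigl|\{j\neq i\mid
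\os_j(P_i(\omega))\neq\{\os_j(\omega)\}\}\bigr|,
\qquad
\ig(\omega):=\frac1n\sum_{i=1}^n\ig_i(\omega).
\]
In a knowledge model $\ig_i(\omega)$ counts the opponents whose strategy player
$i$ does not know. In a belief model it counts those about whose strategy he is
uncertain or mistaken. The following is immediate.

\begin{note}\label{note:close}
In every belief model $d(x,\os(\omega)_{-i})\leq\ig_i(\omega)$ for all
$x\in X_i(\omega)$. \HB
\end{note}

A \term{justified set} for $\phi$ is a non-empty set $Z\subseteq S$ together
with functions $w_1,\ldots,w_n:Z\to Z$ such that for all $s\in Z$ and all $i$
\[
w_i(s)_i=s_i \quad\text{and}\quad \phi_i(s_i,\{w_i(s)_{-i}\}).
\]
So $w_i(s)$ is an element of $Z$ that justifies the choice of player $i$ in
$s$. The next lemma turns short justifications into small ignorance.

\begin{lemma}\label{lem:model}
Let $Z,w_1,\ldots,w_n$ be a justified set for $\phi$ such that for all $s\in Z$
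\[
\frac1n\sum_i d(s,w_i(s))\leq\alpha
\quad\text{and}\quad
\max_i d(s,w_i(s))\leq\gamma.
\]
Then there is a finite belief $\phi$-model in which $\ig(\omega)<\alpha+1$ and
$\ig_i(\omega)\leq\gamma$ for all $\omega$ and $i$. If each $\phi_i$ is
monotonic, then there is such a knowledge $\phi$-model. In both models each
player is certain of his own actual strategy and considers at most two joint
strategies possible.
\end{lemma}

\Proof
Let $\Omega:=Z\times\{1,\ldots,n\}$ and $\os(z,k):=w_k(z)$. Give player $i$
the signal
\[
\sigma_i(z,k):=
\begin{cases}
z & \text{if } k=i,\\
w_k(z) & \text{otherwise.}
\end{cases}
\]
Fix $y\in Z$. Player $i$ has the signal $y$ in the state $(y,i)$, where
$w_i(y)$ is played. In all other states in which he has this signal $y$ is
played. In particular he chooses $y_i$ whenever his signal is $y$.

For the belief model put $P_i(\omega):=\{(\sigma_i(\omega),i)\}$. This is
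legitimate because $\sigma_i(y,i)=y$. If $\sigma_i(\omega)=y$, then
$X_i(\omega)=\{w_i(y)_{-i}\}$, so player $i$ is $\phi_i$-rational in $\omega$.

For the knowledge model put
$P_i(\omega):=\{\omega'\mid\sigma_i(\omega')=\sigma_i(\omega)\}$. If
$\sigma_i(\omega)=y$, then $w_i(y)_{-i}\in X_i(\omega)$, so player $i$ is
$\phi_i$-rational in $\omega$ by monotonicity.

In both models $\ig_i(\omega)\leq d(y,w_i(y))\leq\gamma$, where
$y=\sigma_i(\omega)$. In the state $(z,k)$ all players other than $k$ have the
same signal, so their total ignorance is at most $n\alpha$. Player $k$ adds at
most $n-1$.
\HB

\subsection{Concentration of Measure}

We use the following result of \cite{McD89}.

\medskip\noindent
\textbf{Bounded Differences Inequality.}
Let $\mu$ be a product probability measure on a product of at most $n$ finite
sets, and let $F$ be a real function on it with $|F(x)-F(y)|\leq d(x,y)$ for
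all $x,y$. Then for $u\geq0$ each of the events $F\geq\E F+u$ and
$F\leq \E F-u$ has probability at most $e^{-2u^2/n}$.
\medskip

For $0<\delta\leq1$ write $h(\delta):=\sqrt{(n/2)\ln(1/\delta)}$. We need a
standard consequence.

\begin{lemma}\label{lem:conc}
Let $\mu$ be as above, $\mu(A)\geq\eta>0$ and $0<\delta\leq 1$. Then
\[
\E\, d(x,A)\leq h(\eta)
\quad\text{and}\quad
\mu\bigl(d(x,A)>h(\eta)+h(\delta)\bigr)\leq\delta.
\]
\end{lemma}

\Proof
Take $F:=d(\cdot,A)$. The lower tail bound with $u=\E F$ gives
$\eta\leq e^{-2(\E F)^2/n}$, which is the first claim. The upper tail bound with
$u=h(\delta)$ then gives the second.
\HB

\section{Two Theorems}\label{sec:two}

We first show that little ignorance is always enough. Put
\[
a:=\sqrt{2n\ln(4m)}+1,
\qquad
b:=\sqrt{\frac n2\ln(32nm)}+\sqrt{\frac n2\ln(8n)}+1.
\]

\begin{theorem}\label{thm:upper}
Let $H$ be an $(n,m)$-game and let each property $\phi_i$ be total.
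\begin{enumerate}
\item If each $\phi_i$ is monotonic, then $H$ has a finite knowledge
$\phi$-model in which for all states $\omega$ and all players $i$
\[
\ig(\omega)<a+1 \quad\text{and}\quad \ig_i(\omega)\leq b.
\]
\item If each $\phi_i$ is monotonic, then $H$ has a finite knowledge
$\phi$-model in which $\ig(\omega)<(n+1)/2$ for all states $\omega$.
\item Without monotonicity both statements hold with belief models in place of
knowledge models.
\end{enumerate}
In all these models each player is certain of his own actual strategy and
considers at most two joint strategies possible.
\end{theorem}

To prove $(i)$ we repeatedly eliminate the joint strategies whose
justifications are too far away. Each elimination destroys justifications of
other joint strategies, and the danger is that this goes on until nothing is
left. We assume that it does, and choose a product measure that is adapted to
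the resulting order of elimination. Under this measure the process turns out
to stall.

\Proof
By totality we can fix functions $f_i:H_{-i}\to H_i$ such that
$\phi_i(f_i(x),\{x\})$ for all $x$. For $s\in S$ let
\[
\beta_i(s):=(f_i(s_{-i}),s_{-i}).
\]

\Part{i}
\emph{Step 1: the operator.}
For $Z\subseteq S$, $t\in H_i$ and $s\in S$ define
\[
A_i(Z,t):=\{x\in H_{-i}\mid f_i(x)=t \text{ and } (t,x)\in Z\},
\]
\[
\rho_i(Z,s):=
\begin{cases}
0 & \text{if } s_i=f_i(s_{-i}),\\
d(s_{-i},A_i(Z,s_i)) & \text{otherwise,}
\end{cases}
\]
\[
V(Z):=\Bigl\{s\in S \Bigm| \frac1n\sum_i\rho_i(Z,s)\leq a
\text{ and } \max_i\rho_i(Z,s)\leq b\Bigr\}.
\]
Enlarging $Z$ cannot increase $\rho_i(Z,s)$, so $V$ is a monotonic operator on
the subsets of $S$. Hence the sets $V^0:=S$, $V^{k+1}:=V(V^k)$ decrease and
after finitely many steps reach a fixpoint $V^\infty$.

Suppose that $Z:=V^\infty$ is non-empty. For $s\in Z$ put $w_i(s):=s$ if
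$s_i=f_i(s_{-i})$. Otherwise put $w_i(s):=(s_i,x)$, where $x$ is an element of
$A_i(Z,s_i)$ nearest to $s_{-i}$; it exists because $\rho_i(Z,s)$ is finite. We
get a justified set with $d(s,w_i(s))=\rho_i(Z,s)$, and Lemma \ref{lem:model}
yields the claim.

So it remains to derive a contradiction from the assumption that
$V^\infty=\emptyset$.

\medskip\noindent
\emph{Step 2: the measure.}
Let
\[
W_k:=\{s\in S\mid \beta_j(s)\in V^k \text{ for all } j\}.
\]
These sets decrease, $W_0=S$, and $W_k=\emptyset$ for large $k$. List the
elements of $S$ as $s^1,s^2,\ldots$ so that each $W_k$ is an initial segment.
Given a probability measure $\mu$ on $S$, define a probability measure $\mu^*$
by requiring for all $l$
\[
\mu^*(\{s^1,\ldots,s^l\})=\min\bigl\{1,\,4\mu(\{s^1,\ldots,s^l\})\bigr\}.
\]
So $\mu^*$ is the first quarter of $\mu$, rescaled. It depends continuously on
$\mu$. Moreover $\mu^*(\{s\})\leq4\mu(\{s\})$ for all $s$, and
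$\mu(W_k)\geq1/4$ implies $\mu^*(W_k)=1$.

Map a tuple $(\mu_1,\ldots,\mu_n)$ of mixed strategies to the tuple whose $i$th
component is the distribution of $f_i(s_{-i})$ when $s$ is drawn from
$(\mu_1\times\cdots\times\mu_n)^*$. This is a continuous map of a product of
simplices into itself. By Brouwer's Fixpoint Theorem it has a fixpoint
$(\mu_1,\ldots,\mu_n)$. Write $\mu$ for the product of all $\mu_j$ and
$\mu_{-i}$ for the product of those with $j\neq i$.

Let $k$ be the largest number such that $\mu(W_k)\geq1/4$. Then
$\mu^*(W_k)=1$. If $s\in W_k$ and $f_i(s_{-i})=t$, then
$(t,s_{-i})=\beta_i(s)\in V^k$, so $s_{-i}\in A_i(V^k,t)$. Hence for all $i$
and $t\in H_i$
\begin{equation}\label{eq:mass}
\mu_i(t)=\mu^*(\{s\in W_k\mid f_i(s_{-i})=t\})
\leq 4\,\mu_{-i}(A_i(V^k,t)).
\end{equation}

\medskip\noindent
\emph{Step 3: the distances.}
Draw $s$ from $\mu$ and put $D_i(s):=d(s_{-i},A_i(V^k,s_i))$. Conditionally on
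$s_i=t$, where $\mu_i(t)>0$, the tuple $s_{-i}$ has the distribution
$\mu_{-i}$. So by (\ref{eq:mass}) Lemma \ref{lem:conc} applies with
$\eta=\mu_i(t)/4$. The square root is concave and
$\sum_t\mu_i(t)\ln(1/\mu_i(t))\leq\ln m$, where the sums range over the support
of $\mu_i$. Therefore
\[
\E D_i\leq\sum_t\mu_i(t)\sqrt{\frac n2\ln\frac{4}{\mu_i(t)}}
\leq\sqrt{\frac n2\ln(4m)}=\frac{a-1}{2}.
\]
By Markov's inequality $\frac1n\sum_iD_i>a-1$ has probability at most $1/2$.

Next, $\mu_i(s_i)<1/(8nm)$ has probability at most $1/(8n)$. Conditionally on
any other value of $s_i$, Lemma \ref{lem:conc} with $\eta=1/(32nm)$ and
$\delta=1/(8n)$ shows that $D_i>b-1$ has probability at most $1/(8n)$. Summing
over $i$ we see that $\max_iD_i>b-1$ has probability at most $1/4$.
Consequently the set
\[
Y:=\Bigl\{s\in S\Bigm|\frac1n\sum_iD_i(s)\leq a-1
\text{ and }\max_iD_i(s)\leq b-1\Bigr\}
\]
satisfies $\mu(Y)\geq1/4$.

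\medskip\noindent
\emph{Step 4: the contradiction.}
Take $s\in Y$ and a player $j$, and let $s':=\beta_j(s)$. Since
$s'_j=f_j(s'_{-j})$, we have $\rho_j(V^k,s')=0$. For $i\neq j$ we have
$s'_i=s_i$ and $d(s'_{-i},s_{-i})\leq1$, so $\rho_i(V^k,s')\leq D_i(s)+1$. Hence
$s'\in V^{k+1}$. As $j$ was arbitrary, $s\in W_{k+1}$. So
$\mu(W_{k+1})\geq\mu(Y)\geq1/4$, contrary to the choice of $k$.

\Part{ii}
Let the players apply the functions $\beta_1,\ldots,\beta_n$ in turn, forever.
There are finitely many pairs consisting of a joint strategy and a player to
move, so this process enters a cycle. The cycle gives a sequence
$(z^l)_{l\in\mathbb{Z}}$ in $S$ with $z^l=\beta_i(z^{l-1})$ whenever
$l\equiv i\pmod n$. Let $Z$ be the set of its terms.

For $s\in Z$ fix $l$ with $s=z^l$. Put $w_i(s):=z^{l-r_i}$, where
$r_i\in\{0,\ldots,n-1\}$ and $l-r_i\equiv i\pmod n$. So $w_i(s)$ is the joint
strategy right after the last move of player $i$. Since then $r_i$ moves have
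been made, none of them by him. Hence we get a justified set with
$d(s,w_i(s))\leq r_i$. The numbers $r_1,\ldots,r_n$ are $0,\ldots,n-1$ in some
order, so Lemma \ref{lem:model} applies with $\alpha=(n-1)/2$ and
$\gamma=n-1$.

\Part{iii}
Monotonicity of the $\phi_i$ was not used in the construction of the two
justified sets. So we can apply to them the first claim of Lemma
\ref{lem:model}.
\HB

We now turn to the lower bounds. A set $C\subseteq\{0,1\}^{n-1}$ is an
\term{$R$-covering code} if $d(x,C)\leq R$ for all $x\in\{0,1\}^{n-1}$.

\begin{theorem}\label{thm:lower}
\mbox{}
\begin{enumerate}
\item There is a constant $c>0$ such that for all $n,m\geq2$ some
$(n,m)$-game satisfies, in all belief models and all states
$\omega\in\RAT(sd)$,
\[
\ig(\omega)\geq c\,\min\{n,\sqrt{n\ln m}\}.
\]
\item If $\{0,1\}^{n-1}$ contains an $R$-covering code with at most $m$
elements, then some $(n,m)$-game satisfies, in all belief models and all states
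$\omega\in\RAT(msd)$,
\[
\ig(\omega)\geq\frac{n-1}{2}-R.
\]
\end{enumerate}
\end{theorem}

So these bounds use only that the players are rational in the state at hand.
They do not depend on what the players believe about each other's rationality.

\Proof

\Part{i}
If $n<24$, let two players play Matching Pennies and give the others a single
strategy. In a state of $\RAT(sd)$ the loser cannot be correctly certain of the
winner's strategy. So $\ig(\omega)\geq1/n$, which suffices for a small enough
$c$.

Now let $n\geq24$ and put
\[
k:=\lfloor n/24\rfloor,\quad
\ell:=\min\{k,\lfloor\log_2m\rfloor\},\quad
q:=\lfloor k/\ell\rfloor,\quad
r:=n-\ell q.
\]
Then $q\geq k/(2\ell)$, $r\geq23q$ and $r\geq n/2$. We claim that some
$r\times q$ matrix $M$ with entries $\pm1$ satisfies
\begin{equation}\label{eq:matrix}
\sum_{i=1}^r|(Mx)_i|\geq\frac{r\sqrt q}{32}
\quad\text{for all } x\in\{-1,1\}^q.
\end{equation}
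Choose the entries independently and uniformly, and fix $x$. The variables
$(Mx)_i$ are independent, with second moment $q$ and fourth moment at most
$3q^2$. By the Paley--Zygmund inequality $|(Mx)_i|\geq\sqrt q/2$ has probability
at least $3/16$. By Hoeffding's inequality the probability that this happens
for fewer than $r/16$ indices $i$ is at most $e^{-r/32}<2^{-q}$. A union bound
over $x$ proves the claim.

The game has $\ell q$ column players $(e,j)$, where $1\leq e\leq\ell$ and
$1\leq j\leq q$, and $r$ row players. Column player $(e,j)$ chooses
$x^e_j\in\{-1,1\}$. Row player $i$ chooses
$(y^1_i,\ldots,y^\ell_i)\in\{-1,1\}^\ell$, so he has $2^\ell\leq m$ strategies.
Their payoffs are, respectively,
\[
-x^e_j\sum_{i=1}^rM_{ij}\,y^e_i
\qquad\text{and}\qquad
\sum_{e=1}^{\ell}y^e_i\,(Mx^e)_i.
\]
The payoffs of all players sum to zero, and a change of strategy by one
opponent changes a player's payoff by at most 2.

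Let $\omega\in\RAT(sd)$ and $s:=\os(\omega)$. Take any player $i$, of either
kind, and a best response $t$ to $s_{-i}$. Some $v\in X_i(\omega)$ satisfies
$p_i(t,v)\leq p_i(s_i,v)$. So by Note \ref{note:close}
\[
p_i(t,s_{-i})-p_i(s)\leq4\,\ig_i(\omega).
\]
Sum this over all players. The terms $p_i(s)$ cancel. A best response gives a
column player at least 0 and gives row player $i$ exactly
$\sum_e|(Mx^e)_i|$. So (\ref{eq:matrix}) yields
$4n\,\ig(\omega)\geq\ell r\sqrt q/32$, and hence
\[
\ig(\omega)\geq\frac{\ell\sqrt q}{256}\geq\frac{\sqrt{k\ell/2}}{256}.
\]
It remains to note that $k\geq n/48$ and
$\ell\geq\min\{n/48,(\ln m)/2\}$.

\Part{ii}
Let the code $C$ be the strategy set of each player. Index the $n-1$ positions
of his code word by his opponents, so that he shows one bit to each of them.
Every two players $i<j$ play a match: $i$ wins it if the bits they show to each
other agree, and otherwise $j$ wins it. A player receives 1 if he loses at most
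$R$ matches, and 0 otherwise.

Against any $x\in H_{-i}$ some word of $\{0,1\}^{n-1}$ would win all matches,
so some word of $C$ loses at most $R$. Hence the uniform mixed strategy has a
positive payoff against every $x$.

Let $\omega\in\RAT(msd)$ and $s:=\os(\omega)$. The uniform mixed strategy does
not strictly dominate $s_i$ on $X_i(\omega)$, so $p_i(s_i,x)=1$ for some
$x\in X_i(\omega)$. Each opponent affects only one match of player $i$. So by
Note \ref{note:close} player $i$ loses in $s$ at most $R+\ig_i(\omega)$
matches. Each of the $n(n-1)/2$ matches has a loser, and therefore
$n(n-1)/2\leq nR+n\,\ig(\omega)$.
\HB

\section{Applications}\label{sec:appl}

We now compare the two theorems for the customary notions, starting with the
monotonic ones. For $\phi\in\{br,msd,sd\}$ let $I_\phi(n,m)$ be the least number
$u$ such that every $(n,m)$-game has a knowledge $\phi$-model with
$\ig(\omega)\leq u$ in all states. Define $I^{\max}_\phi(n,m)$ in the same way
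with $\max_i\ig_i(\omega)$ in place of $\ig(\omega)$. Such models exist by
Theorem \ref{thm:upper}, and
\[
I_\phi(n,m)\leq I^{\max}_\phi(n,m)\leq n-1.
\]

\begin{corollary}\label{cor:main}
\mbox{}
\begin{enumerate}
\item Let $\phi\in\{br,msd,sd\}$. Uniformly in $n,m\geq2$
\[
I_\phi(n,m)=\Theta\bigl(\min\{n,\sqrt{n\ln m}\}\bigr).
\]
For $m\geq n$ the same holds for $I^{\max}_\phi(n,m)$.
\item Let $\phi\in\{br,msd\}$. If $n\to\infty$, $\ln m/\ln n\to\infty$ and
$\ln m/n\to0$, then both $I_\phi(n,m)$ and $I^{\max}_\phi(n,m)$ equal
\[
(1+o(1))\sqrt{\frac{n\ln m}{2}}.
\]
\item Let $\phi\in\{br,msd\}$. If $m\geq2^{n-1}$, then
\[
\frac{n-1}{2}\leq I_\phi(n,m)<\frac{n+1}{2}.
\]
\end{enumerate}
\end{corollary}

\Proof
In every model $\RAT(br)\subseteq\RAT(msd)\subseteq\RAT(sd)$.

\Part{i}
Combine Theorems \ref{thm:upper}$(i)$ and \ref{thm:lower}$(i)$ with the trivial
bound $n-1$. For $m\geq n$ we have $b=O(\sqrt{n\ln m})$.

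\Part{ii}
Under these assumptions $b=(1+o(1))\sqrt{(n\ln m)/2}$, which gives the upper
bound. For the lower bound we use the standard random construction of a
covering code. Fix $0<\varepsilon<1$ and put
\[
N:=n-1,\qquad
R:=\Bigl\lceil \frac N2-(1-\varepsilon)\sqrt{\frac{N\ln m}{2}}\,\Bigr\rceil,
\qquad
\theta:=\frac12-\frac RN.
\]
For large $n$ we have $0\leq\theta\leq(1-\varepsilon)\sqrt{\ln m/(2N)}$, so
$\theta\to0$. By the entropy estimate for binomial coefficients, for large $n$
\[
2^{-N}\binom NR\geq\frac{1}{N+1}\,e^{-N(2\theta^2+O(\theta^4))}
\geq\frac{m^{-(1-\varepsilon)}}{n}.
\]
Choose $m$ words of $\{0,1\}^N$ independently and uniformly. A given word is
at distance more than $R$ from all of them with probability at most
$\exp(-m^\varepsilon/n)$. Since $\ln m/\ln n\to\infty$, this is eventually less
than $2^{-N}$. So an $R$-covering code with at most $m$ elements exists, and by
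Theorem \ref{thm:lower}$(ii)$
\[
I_\phi(n,m)\geq(1-\varepsilon)\sqrt{(N\ln m)/2}-1.
\]
Now let $\varepsilon$ tend to 0.

\Part{iii}
Use Theorem \ref{thm:upper}$(ii)$, and Theorem \ref{thm:lower}$(ii)$ with
$C=\{0,1\}^{n-1}$ and $R=0$.
\HB

The lower bounds concern rationality in a single state of a belief model. The
upper bounds concern knowledge models in which both rationality and the bound
itself are common knowledge. So in the ranges of $(ii)$ and $(iii)$ these
additional demands cost nothing in the leading term of the worst case.

We have not determined the leading constant outside these two ranges, or for
$sd$. For $m<n$ our results determine $I^{\max}_\phi(n,m)$ only up to a factor
$O(\sqrt{\ln n/\ln m})$.

The properties $wd_i$ and $mwd_i$ are total, so Theorem \ref{thm:upper}$(iii)$
applies to them. However, the bound on individual ignorance in Theorem
\ref{thm:upper}$(i)$ fails for them.

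\begin{note}\label{note:wd}
For each $n\geq2$ there is an $(n,n+1)$-game with the following properties. It
has a knowledge $mwd$-model, hence also a knowledge $wd$-model. But in every
knowledge model and every state $\omega\in\RAT(wd)$ some player $i$ has
$\ig_i(\omega)=n-1$.
\end{note}

\Proof
Each player names a residue modulo $n+1$. Player $i$ receives 1 if $s_i=s_j+1$
for some $j\neq i$, and 0 otherwise.

Each strategy $t$ is the unique best response when all opponents name $t-1$, so
$mwd_i(t,H_{-i})$ holds. Hence we get a knowledge $mwd$-model by taking
$\Omega:=S$ and letting each player know only his own strategy.

Now take a state $\omega\in\RAT(wd)$ of any knowledge model and let
$s:=\os(\omega)$. Some residues are named in $s$ and some are not. So for some
player $i$ nobody names $s_i-1$, and thus $p_i(s)=0$. Suppose that he knows the
strategy of an opponent $j$. Then $s_j+1$ gives him the maximal payoff 1 against
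each element of $X_i(\omega)$. Since $\omega\in P_i(\omega)$, we have
$s_{-i}\in X_i(\omega)$. So $s_j+1$ weakly dominates $s_i$ on $X_i(\omega)$, a
contradiction.
\HB

In this game weak dominance thus separates the two epistemic conditions that
\cite{AZ10} treat in parallel. Under true common belief of $wd$-rationality each
player can be right about all but $O(\sqrt{n\ln n})$ opponents. Under common
knowledge somebody knows the strategy of none of them.

\section{Consequences of a Common Prior}\label{sec:prior}

Suppose that in $H$ the best response to each joint strategy of the opponents
is unique. Then the knowledge $br$-model of Theorem \ref{thm:upper}$(i)$ can be
given a Bayesian reading. Equip player $i$ with a prior that is positive on all
states and that, within each set $P_i(\omega)$, puts almost all weight on the
state $(\sigma_i(\omega),i)$ from the proof of Lemma \ref{lem:model}. He then
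maximizes his conditional expected payoff in every state. We show that in
general these priors have to differ.

Following \cite{Aum87}, by a \term{common prior model} we mean a finite
knowledge model together with a probability measure $\pi$, positive on all
states, such that for all $i$ and $\omega$
\begin{itemize}
\item $\os_i$ is constant on $P_i(\omega)$,
\item $\os_i(\omega)$ maximizes the expected payoff of player $i$ under $\pi$
conditioned on $P_i(\omega)$.
\end{itemize}
Every finite game has such a model, obtained from a mixed Nash equilibrium.

\begin{theorem}\label{thm:prior}
For each $n\geq2$ there is an $(n,2)$-game, with a unique best response to each
joint strategy of the opponents, such that in all common prior models and all
states $\omega$
\[
\ig(\omega)\geq\frac{n-2}{4}.
\]
\end{theorem}

\Proof
Let $H_i:=\{0,1\}$. For $0\leq k\leq n$ let $e^k$ be the joint strategy in which
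exactly the first $k$ players choose 1. Note that $e^{i-1}_{-i}=e^i_{-i}$. For
$x\in H_{-i}$ containing $k$ ones put
\[
v(x):=\frac{k!\,(n-1-k)!}{n!},
\qquad
g_i(x):=[x=e^i_{-i}]-v(x),
\]
where $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise. Since
$0<v(x)<1$, the function $g_i$ is positive at $e^i_{-i}$ and negative elsewhere.
The payoffs are $p_i(1,x):=g_i(x)$ and $p_i(0,x):=0$. So
\[
\Gamma_i(s):=(2s_i-1)\,g_i(s_{-i})
\]
is the advantage of $s_i$ over the other strategy of player $i$.

We claim that $\sum_i\Gamma_i(s)=0$ for all $s$. On the one hand,
\[
\sum_i(2s_i-1)[s_{-i}=e^i_{-i}]
=\sum_i\bigl([s=e^i]-[s=e^{i-1}]\bigr)
=[s=e^n]-[s=e^0].
\]
On the other hand, let $s$ contain $k$ ones and consider
$\sum_i(2s_i-1)v(s_{-i})$. If $k>0$, the players who choose 1 contribute together
$1/\binom nk$. If $k<n$, the players who choose 0 contribute together
$-1/\binom nk$. So this sum also equals $[s=e^n]-[s=e^0]$, which proves the
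claim.

Take a common prior model. For each player $i$ and each cell $Q$ of the
partition determined by $P_i$ we have
\[
\sum_{\omega\in Q}\pi(\omega)\,\Gamma_i(\os(\omega))\geq0.
\]
By the claim the sum of these expressions over all $i$ and $Q$ is zero, so each
of them is zero. As $\os_i$ is constant on $Q$, we get
$\sum_{\omega\in Q}\pi(\omega)\,g_i(\os(\omega)_{-i})=0$. Hence each cell of
player $i$ contains a state in which his opponents choose $e^i_{-i}$. That is, he
always considers it possible that all players $j<i$ choose 1 and all players
$j>i$ choose 0.

Now fix a state $\omega$ and a player $j$. If $\os_j(\omega)=1$, then none of the
$j-1$ players $i<j$ knows his strategy. If $\os_j(\omega)=0$, then none of the
$n-j$ players $i>j$ does. Therefore
\[
n\,\ig(\omega)\geq\sum_{j=1}^n\min\{j-1,\,n-j\}
=\Bigl\lfloor\frac{(n-1)^2}{4}\Bigr\rfloor\geq\frac{n(n-2)}{4}.
\]
\HB

So among the games with two strategies per player, common knowledge of
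rationality requires in the worst case an average ignorance of order $\sqrt n$,
while common knowledge of rationality with a common prior requires an average
ignorance of order $n$.

\begin{thebibliography}{99}

\bibitem{AZ10}
K.~R. Apt and J.~A. Zvesper.
The role of monotonicity in the epistemic analysis of strategic games.
\emph{Games}, 1(4):381--394, 2010. arXiv:1010.5595.

\bibitem{Aum87}
R.~J. Aumann.
Correlated equilibrium as an expression of Bayesian rationality.
\emph{Econometrica}, 55(1):1--18, 1987.

\bibitem{AB95}
R.~J. Aumann and A.~Brandenburger.
Epistemic conditions for Nash equilibrium.
\emph{Econometrica}, 63(5):1161--1180, 1995.

\bibitem{AS13}
Y.~Azrieli and E.~Shmaya.
Lipschitz games.
\emph{Mathematics of Operations Research}, 38(2):350--357, 2013.
Theorem numbers refer to arXiv:1107.1520.

\bibitem{Ber84}
B.~D. Bernheim.
Rationalizable strategic behavior.
\emph{Econometrica}, 52(4):1007--1028, 1984.

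\bibitem{CMOP11}
O.~Candogan, I.~Menache, A.~Ozdaglar, and P.~A. Parrilo.
Flows and decompositions of games: harmonic and potential games.
\emph{Mathematics of Operations Research}, 36(3):474--503, 2011.

\bibitem{FF26}
M.~FayazBakhsh and M.~Fazli.
Who observes whom: network rationalizability and its complexity.
arXiv:2611.20110, 2026.

\bibitem{Kal04}
E.~Kalai.
Large robust games.
\emph{Econometrica}, 72(6):1631--1665, 2004.

\bibitem{LS19}
E.~Lipnowski and E.~Sadler.
Peer-confirming equilibrium.
\emph{Econometrica}, 87(2):567--591, 2019.

\bibitem{McD89}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, pages 148--188.
Cambridge University Press, 1989.

\bibitem{NM90}
R.~F. Nau and K.~F. McCardle.
Coherent behavior in noncooperative games.
\emph{Journal of Economic Theory}, 50(2):424--444, 1990.

\bibitem{RW94}
A.~Rubinstein and A.~Wolinsky.
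Rationalizable conjectural equilibrium: between Nash and rationalizability.
\emph{Games and Economic Behavior}, 6(2):299--311, 1994.

\end{thebibliography}

\end{document}
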